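# Robust Mean-Covariance Solutions for Dynamic Multi-Agent Mechanism Design with Quadratic Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the robustly optimal mechanism for any number of agents who receive multidimensional private signals over finitely many dates, when the designer knows only the means and covariances of the signals. We assume that signals are independent across agents and dates, that payoffs are quadratic in decisions and signals and linear in money, and that total surplus is strictly concave in the decisions. Decisions are restricted at most by linear equalities, payments are unrestricted, and agents commit to participate after their first signal. Interdependent values, externalities and arbitrary outside options are allowed.

We prove that an affine decision rule with quadratic payments has the best worst-case performance among all mechanisms. The guarantee would not improve if the designer learned the distribution before choosing the mechanism. The rule solves a finite-dimensional concave program, which is semidefinite when outside options are quadratic. The proof rests on a projection property for information rents, and takes all incentive constraints into account.

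As applications, we solve sequential auctions of several divisible goods and find the exact condition under which efficient, budget-balanced exchange can be guaranteed.

## 1 Introduction

This paper shows that, in linear-quadratic environments with mean-covariance information, optimizing over all dynamic multi-agent mechanisms reduces to one deterministic concave program.

Popescu [19] studied the worst-case expected utility of a linear reward, given the mean and covariance of the returns. A projection property reduces that problem to a mean-variance trade-off. Her applications include portfolio incentives and multi-product pricing, with the form of the contract or tariff fixed in advance. We ask what happens when the uncertain quantities are known to strategic agents, and the entire mechanism is the decision variable.

Consider agents $i=1,\dots,m$ and dates $t=1,\dots,T$. At date $t$, agent $i$ privately observes a signal $\xi_{it}\in\mathbb R^{n_{it}}$ and sends a report. The designer then takes a decision $x_t\in\mathbb R^{d_t}$. At the end she collects payments $p_i$. We write $\xi_i$ for the signals of agent $i$, $\xi$ for all signals, and $x$ for all decisions. Agent $i$ receives $u_i(x,\xi)-p_i$, and the designer receives $u_0(x,\xi)+\sum_i p_i$. We assume the following.

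**(A1)** The vectors $\xi_{it}$ are mutually independent, with known means and positive definite covariances. After an affine change of variables, each has mean zero and identity covariance. The set of all such joint distributions is denoted $\mathcal D$.

**(A2)** The functions $u_0,\dots,u_m$ are polynomials of degree at most two. The total surplus $W=\sum_{i=0}^m u_i$ has Hessian $-A$ in $x$, with $A\succ0$.

**(A3)** Decisions and payments are unrestricted, and the designer commits to the mechanism. Agent $i$ commits to participate after seeing $\xi_{i1}$. His outside option is $o_i(\xi_{i1})$, where $o_i$ is any real Borel function.

Payoffs may depend on all signals and decisions. The model therefore covers serially correlated valuations, linear state dynamics, interdependent values and externalities. Linear equalities on $x_t$, such as market clearing, are handled by eliminating variables.

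A *mechanism* $M$ specifies each $x_t$ as a Borel function of the reports up to date $t$, and the payments as Borel functions of all reports. It may use an independent random device. A *strategy* of agent $i$ produces square-integrable reports, the one at date $t$ depending on $\xi_{i1},\dots,\xi_{it}$ and on private randomization. We call $M$ *feasible under* $P\in\mathcal D$, and write $M\in\mathcal F(P)$, if:

- under truthful reporting, $x$ is square integrable and the payments are integrable;
- when the others are truthful, no strategy with integrable payoff gives an agent a higher expected payoff than truthfulness;
- under truthful reporting, $E[u_i-p_i\mid\xi_{i1}]\ge o_i(\xi_{i1})$ almost surely, for each $i$.

By the revelation principle [16], this covers every equilibrium outcome of a multistage procedure that has the stated integrability.

Let $\Pi(M,P)$ be the designer's expected payoff. If $P$ is known, she solves the Bayesian problem

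$$(P)\qquad \sup_{M\in\mathcal F(P)}\Pi(M,P).$$

Myerson [15] solved this type of problem for static auctions with scalar signals. With multidimensional signals, even one agent at one date leads to a free boundary problem [21]. With several dates, the usual method keeps only local incentive constraints and checks the others afterwards [10, 14, 18]. That check can fail in simple models [4].

We study the robust problem

$$(G)\qquad \sup_{M\in\bigcap_{P\in\mathcal D}\mathcal F(P)}\ \ \inf_{P\in\mathcal D}\ \Pi(M,P).$$

For example, a seller may allocate several securities among mean-variance investors whose private return forecasts are revised over time. She can estimate the covariances of the forecasts and of their revisions, but not their distributions.

Robust selling under moment conditions was solved for one buyer and one good by Carrasco et al. [8]. For one buyer and several goods, Carroll [9] treats known marginals, and Che and Zhong [11] treat dispersion moments of disjoint bundles. Bachrach and Talgam-Cohen [3] treat one good and two independent bidders, given the mean and an upper bound on values.

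The closest result to ours is due to Bergemann, Heumann and Morris [5]. For one buyer with a scalar value and quadratic cost, they show that a constant markup secures a quarter of the efficient surplus, and that Pareto distributions make this bound tight. In control, Taşkesen et al. [23] prove that linear policies are robustly optimal by exhibiting a least favorable normal distribution. With incentive constraints, the normal distribution is in general not least favorable (Example 1). We know of no earlier solution that covers several agents, several dates and arbitrary covariance matrices for the signals.

Our proof borrows three ideas. Bounding a mechanism by a weighted family of misreports underlies the duality methods in [7, 9, 20]. Geometrically distributed chains of types with local misreports appear in Brooks and Du [6]. Describing later information by independent innovations, which an agent can misreport to offset an earlier lie, is due to Eső and Szentes [14].

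**Contributions and Structure.** Our solution has two steps. In Section 2 we compute the information rent $R_i(\phi)$ that suffices to implement an affine rule $\phi$, and write it as a supremum of affine functions of $\phi$. For each of these functions we construct a distribution under which it bounds the rent of *every* feasible mechanism, when evaluated at the least-squares projection of that mechanism (Theorem 1).

In Section 3 we deduce the main result (Theorem 2). Under (A1)–(A3),

$$\sup_{M\in\bigcap_P\mathcal F(P)}\ \inf_{P\in\mathcal D}\Pi(M,P)\;=\;\inf_{P\in\mathcal D}\ \sup_{M\in\mathcal F(P)}\Pi(M,P)\;=\;\sup_{\phi}\Big\{F(\phi)-\sum_iR_i(\phi)\Big\},$$

where $F(\phi)$ is the expected surplus of $\phi$. The first equality holds even though independence makes $\mathcal D$ non-convex in general.

Section 4 treats auctions and exchange. Section 5 extends the solution to risk-averse designers facing at least two agents, and shows that sign constraints on decisions make the problem NP-hard. The proofs for these two sections are in the Appendix.

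## 2 The Robust Objective

Primes denote transposes, and $\langle B,S\rangle=\operatorname{tr}(B'S)$. The notation $N\succeq0$ includes the requirement that $N$ be symmetric.

Terms of $u_i$ that do not involve $x$ have no effect on incentives. Their conditional mean given $\xi_{i1}$ is the same for all $P\in\mathcal D$, so they can be moved into $o_i$. We may therefore assume that

$$u_i(x,\xi)=\xi_i'\,y_i(x)+g_i(x,\xi_{-i}),\qquad y_i(x)=l_i+L_ix,\qquad i=1,\dots,m. \tag{1}$$

An *affine rule* $\phi=(\bar x,X)$ is a map $\phi(\xi)=\bar x+X\xi$ in which $x_t$ does not depend on signals later than $t$. These rules form a finite-dimensional vector space, with norm

$$\|\phi\|^2=E[\phi(\xi)'A\phi(\xi)]=\bar x'A\bar x+\operatorname{tr}(X'AX).$$

The expected surplus $F(\phi)=E[W(\phi(\xi),\xi)]$ does not depend on $P\in\mathcal D$. It equals $-\frac12\|\phi\|^2$ plus an affine function of $\phi$.

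Fix an agent $i$, and let $X_i$ consist of the columns of $X$ that multiply $\xi_i$. Put

$$c=y_i(\bar x),\qquad S=L_iX_i,$$

and partition them by date into blocks $c_t$ and $S_{st}$. Define $N$ by reflecting the upper triangle of $S$:

$$N_{st}=S_{st}\quad(s\le t),\qquad N_{st}=(S_{ts})'\quad(s>t).$$

The objects $c,S,N$ depend on $i$, and are affine in $\phi$. Define the *rent*

$$R_i(\phi)=\begin{cases}\frac12\operatorname{tr}S_{11}+\sup_z\big\{o_i(z)-c_1'z-\frac12z'S_{11}z\big\}&\text{if }N\succeq0,\\[2pt] +\infty&\text{otherwise.}\end{cases} \tag{2}$$

**Proposition 1** *Suppose $R_i(\phi)<\infty$ for all $i$. There are payments, of degree at most two in the reports, with which $\phi$ is feasible and earns $F(\phi)-\sum_iR_i(\phi)$ under every $P\in\mathcal D$. Truthfulness remains optimal for an agent who sees all the other agents' signals from the start.*

**Proof:** Fix $i$. Write $y_i(\phi(r))=c+Sr_i+Cr_{-i}$, and let $H=S+S'-N$. The matrix $H$ is symmetric, and $H_{st}=S_{st}$ for $s\ge t$. For a report vector $r$, set

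$$U_i(r)=R_i(\phi)+r_i'(c+Cr_{-i})+\tfrac12\big(r_i'Hr_i-\operatorname{tr}H\big),\qquad p_i(r)=u_i(\phi(r),r)-U_i(r).$$

The truthful payoff is $U_i(\xi)$, whose mean is $R_i(\phi)$. This gives the stated payoff for the designer. Participation holds because, by (2),

$$E[U_i(\xi)\mid\xi_{i1}=z]=R_i(\phi)-\tfrac12\operatorname{tr}S_{11}+c_1'z+\tfrac12z'S_{11}z\ \ge\ o_i(z).$$

Suppose agent $i$ reports $r_i=\xi_i+\delta$ and the others are truthful. By (1) he receives $U_i(r)-\delta'y_i(\phi(r))$. Subtracting $U_i(\xi)$, his gain is

$$\delta'(H-S)\xi_i-\tfrac12\delta'N\delta.$$

The first term is $\sum_{s<t}\delta_s'(H-S)_{st}\xi_{it}$. It has mean zero, since $\xi_{it}$ is centered and independent of $\delta_s$, even if $\delta_s$ depends on $\xi_{-i}$. The second term is non-positive. $\square$

We next describe $R_i$ by affine lower bounds. A *multiplier* for agent $i$ is a pair $(\nu,B)$. Here $\nu$ is a finitely supported probability measure on $\mathbb R^{n_{i1}}$, and $B$ is a block upper triangular matrix of the same size as $S$. We require that

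$$D:=\begin{pmatrix}I-\int zz'\,d\nu&0\\0&0\end{pmatrix}-B-B'\ \succ\ 0, \tag{3}$$

where the displayed partition separates date 1 from the later dates. With $a=\int z\,d\nu$, define

$$\ell_i^{\nu,B}(\phi)=\int o_i\,d\nu-a'c_1+\langle B,S\rangle. \tag{4}$$

The multipliers form a non-empty convex set $\mathcal K_i$. The expression (4) is affine in $\phi$ and affine in $(\nu,B)$.

**Proposition 2** *For every affine rule $\phi$, we have $R_i(\phi)=\sup_{(\nu,B)\in\mathcal K_i}\ell_i^{\nu,B}(\phi)$.*

**Proof:** Adding a skew-symmetric matrix to a diagonal block of $B$ leaves $D$ unchanged. If some $S_{tt}$ is not symmetric, both sides are therefore $+\infty$.

Otherwise $N$ is symmetric and $\langle B,S\rangle=\frac12\langle B+B',N\rangle$. By (3),

$$\ell_i^{\nu,B}(\phi)=\tfrac12\operatorname{tr}S_{11}+\int\big(o_i(z)-c_1'z-\tfrac12z'S_{11}z\big)\,d\nu-\tfrac12\langle D,N\rangle.$$

For each $\nu$, every $D\succ0$ arises from some $B$. Taking suprema over $\nu$ and $D$ gives (2). $\square$

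Now consider an arbitrary mechanism $M\in\mathcal F(P)$. Its *projection* is

$$\phi_M=(E[x],\,E[x\xi']),$$

computed under truthful reporting. This is the least-squares regression of the decisions on the signals. It is an affine rule, because $x_t$ is independent of later signals.

In general $\phi_M$ need not be implementable, and $M$ may leave less rent than $R_i(\phi_M)$. The next theorem shows that nature can enforce any one of the lower bounds (4), against all mechanisms at once.

**Theorem 1 (Projection Property for Information Rents)** *Let $(\nu,B)\in\mathcal K_i$. There is a distribution $P_i$ of $\xi_i$ with the following properties.*

*(a) The signals $\xi_{i1},\dots,\xi_{iT}$ are independent, with mean zero and identity covariance. Those at dates $t\ge2$ are normal.*

*(b) For every $P\in\mathcal D$ under which $\xi_i$ has distribution $P_i$, and every $M\in\mathcal F(P)$,*

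$$E[u_i-p_i]\ \ge\ \ell_i^{\nu,B}(\phi_M).$$

**Proof:** We construct $P_i$ together with a single randomized misreport. The subscript $+$ refers to dates $2,\dots,T$ taken together. These blocks are empty when $T=1$.

*Step 1: a noise covariance.* For $h>0$ let $G=I+hB$ and

$$\Omega=\begin{pmatrix}(1+h)I-h\int zz'\,d\nu-G_{11}G_{11}'-h^2aa'&\ hB_{1+}\\[2pt] h(B_{1+})'&\ I-G_{++}'G_{++}\end{pmatrix}.$$

Since $B_{+1}=0$, definition (3) gives

$$\lim_{h\downarrow0}\frac{\Omega}{h}=\begin{pmatrix}D_{11}&-D_{1+}\\-D_{+1}&D_{++}\end{pmatrix}\succ0.$$

Fix $h$ so small that $\Omega\succ0$. From $\Omega_{11}\succ0$ we get $\|G_{11}\|_{\rm op}^2<1+h$.

*Step 2: the distribution.* Consider the Markov chain

$$Z_0\sim\nu,\qquad Z_{j+1}=G_{11}Z_j-ha+w_j,$$

where the $w_j$ are independent $\mathcal N(0,\Omega_{11})$ vectors, independent of $Z_0$. Let $\pi$ be its distribution at an independent geometric time:

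$$\pi=\sum_{j\ge0}\frac{h}{(1+h)^{j+1}}\operatorname{Law}(Z_j).$$

Choose $\lambda$ with $\max(1,\|G_{11}\|_{\rm op})<\lambda<\sqrt{1+h}$. Then $E|Z_j|^2=O(\lambda^{2j})$, so $\pi$ has finite second moments. By construction,

$$(1+h)\,\pi=h\,\nu+\operatorname{Law}(G_{11}\zeta-ha+w_0), \tag{5}$$

where $\zeta\sim\pi$ is independent of $w_0$.

Taking means in (5) gives $(1+h)E\zeta=G_{11}E\zeta$, so $E\zeta=0$. Let $Q=E[\zeta\zeta']$. Taking second moments in (5) and using the definition of $\Omega_{11}$ gives

$$(1+h)(Q-I)=G_{11}(Q-I)G_{11}'.$$

The bound on $\|G_{11}\|_{\rm op}$ forces $Q=I$. Thus $P_i=\pi\otimes\mathcal N(0,I)$ satisfies (a).

*Step 3: the misreport.* Take random variables

$$z\sim\nu,\qquad\zeta\sim\pi,\qquad\eta=(\eta_1,\eta_+)\sim\mathcal N(0,\Omega),\qquad\gamma\sim\mathcal N(0,I),$$

and a coin $b\in\{0,1\}$ with $\Pr(b=0)=h/(1+h)$. They are independent of each other, of $\xi_{-i}$, and of the designer's random device. Define the true signals $\xi_i$ and the reports $r$ by

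$$\begin{array}{lll}b=0:&\xi_i=(z,\ \gamma),&r=\xi_i;\\[2pt] b=1:&\xi_i=(G_{11}\zeta-ha+\eta_1,\ \gamma),\qquad&r=(\zeta,\ G_{++}'\gamma+\eta_+).\end{array}$$

By (5), $\xi_i$ has distribution $P_i$.

The reports are generated by a legitimate strategy. Indeed, $(\xi_{i1},b,\zeta,\eta)$ is independent of $\gamma$. At date 1 the agent can therefore privately draw $(b,\zeta,\eta)$ from its conditional distribution given $\xi_{i1}$. Since $G_{++}'$ is block lower triangular, each later report uses only signals that he has already seen.

Now condition on $b=1$. The vector $r_+$ is independent of $r_1=\zeta$. It is centered normal with covariance $G_{++}'G_{++}+\Omega_{++}=I$. Hence

$$\operatorname{Law}(r\mid b=1)=P_i. \tag{6}$$

Normal regression gives $E[\eta_1\mid r,b=1]=hB_{1+}r_+$ and $E[\gamma\mid r,b=1]=G_{++}r_+$. Therefore

$$E[\xi_i-r\mid r,\ b=1]=h\left(Br-\begin{pmatrix}a\\0\end{pmatrix}\right). \tag{7}$$

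*Step 4: the payoff from the misreport.* Let $\rho=E[u_i-p_i]$ be the truthful payoff, and let $c,S$ be associated with $\phi_M$. Under truthful reporting, $c=E[y_i(x)]$ and $S=E[y_i(x)\xi_i']$.

Given $b=0$, the agent is truthful and his first signal has distribution $\nu$. Every atom of $\nu$ is an atom of $\pi$, so the participation constraint holds there. His conditional expected payoff is thus at least $\int o_i\,d\nu$.

Given $b=1$, let $x$ and $p_i$ be the outcome for the reports $(r,\xi_{-i})$. By (1), his payoff is

$$\big[u_i(x,(r,\xi_{-i}))-p_i\big]+(\xi_i-r)'y_i(x).$$

By (6), both terms are integrable and the bracket has conditional mean $\rho$. The other agents' signals and the random device are independent of $(\xi_i,r,b)$. So (6) and (7) show that the last term has conditional mean $h(\langle B,S\rangle-a'c_1)$.

Incentive compatibility now yields

$$\rho\ \ge\ \frac h{1+h}\int o_i\,d\nu+\frac1{1+h}\Big(\rho+h\big(\langle B,S\rangle-a'c_1\big)\Big).$$

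This rearranges to $\rho\ge\ell_i^{\nu,B}(\phi_M)$. $\square$

## 3 Reduction to a Concave Program

Proposition 1 suggests the deterministic problem

$$(C)\qquad V=\sup_\phi\Big\{F(\phi)-\sum_{i=1}^mR_i(\phi)\Big\}.$$

To show that it solves Problem (G), we use a standard form of the minimax theorem.

**Lemma 1** *Let $\mathcal G$ be a non-empty convex family of real concave functions on a non-empty convex subset of a Euclidean space. Suppose their upper level sets are compact. If $\sup_\phi\inf_{g\in\mathcal G}g(\phi)<\alpha$, then some $g\in\mathcal G$ satisfies $\sup_\phi g(\phi)\le\alpha$.*

**Proof:** The compact sets $\{g\ge\alpha\}$ have empty intersection. The same is then true for finitely many of them, given by $g_1,\dots,g_k$. The convex set

$$\{v\in\mathbb R^k:\ \text{for some }\phi,\ v_j\le g_j(\phi)\text{ for all }j\}$$

is disjoint from $(\alpha,\infty)^k$. A separating hyperplane provides non-negative weights $\lambda_j$, summing to one, with $\sum_j\lambda_jg_j\le\alpha$. $\square$

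**Theorem 2** *Assume (A1)–(A3).*

*(a) Problem (G) has value $V$. Moreover,*

$$\inf_{P\in\mathcal D}\ \sup_{M\in\mathcal F(P)}\Pi(M,P)=V.$$

*This infimum is unchanged if the signals at dates $t\ge2$ are required to be normal.*

*(b) If $V>-\infty$, Problem (C) has a unique solution $\phi^*$. With the payments of Proposition 1, it solves Problem (G) and earns exactly $V$ under every $P\in\mathcal D$.*

*(c) If $V>-\infty$, then for each $\varepsilon>0$ there is $P\in\mathcal D$ under which no feasible mechanism earns more than $V+\varepsilon$. Under this $P$, every feasible mechanism that earns at least $V$ satisfies*

$$E\big[(x-\phi^*(\xi))'A(x-\phi^*(\xi))\big]\le8\varepsilon.$$

**Proof:** By Proposition 2, each $R_i$ is convex, lower semicontinuous and bounded below by an affine function. The objective of (C) is therefore upper semicontinuous, strictly concave on its domain, and tends to $-\infty$ as $\|\phi\|\to\infty$. Hence $V<\infty$, and there is a unique maximizer when $V>-\infty$. Proposition 1 and the elementary max-min inequality give

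$$V\ \le\ \text{value of (G)}\ \le\ \inf_{P\in\mathcal D}\ \sup_{M\in\mathcal F(P)}\Pi(M,P). \tag{8}$$

Fix a real number $\alpha>V$. The functions $F-\sum_i\ell_i^{\nu_i,B_i}$, with $(\nu_i,B_i)\in\mathcal K_i$, form a convex family. By Proposition 2, their pointwise infimum is the objective of (C). Lemma 1 provides multipliers such that

$$\Lambda(\phi):=F(\phi)-\sum_i\ell_i^{\nu_i,B_i}(\phi)\le\alpha\qquad\text{for all }\phi.$$

Let $P=P_1\otimes\dots\otimes P_m\in\mathcal D$, with the factors given by Theorem 1. Take any $M\in\mathcal F(P)$, and let $e=x-\phi_M(\xi)$. This residual is orthogonal to all affine functions of $\xi$. Since $W$ is quadratic,

$$E[W(x,\xi)]=F(\phi_M)-\tfrac12E[e'Ae].$$

Applying Theorem 1 to each agent, we obtain

$$\Pi(M,P)=E[W(x,\xi)]-\sum_iE[u_i-p_i]\ \le\ \Lambda(\phi_M)-\tfrac12E[e'Ae]\ \le\ \alpha. \tag{9}$$

Together with (8), this proves (a) and (b).

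For (c), take $\alpha=V+\varepsilon$ and let $\phi_0$ maximize $\Lambda$. Then $\Lambda(\phi)=\Lambda(\phi_0)-\frac12\|\phi-\phi_0\|^2$. Since $\Lambda(\phi^*)\ge V$, we have $\|\phi^*-\phi_0\|^2\le2\varepsilon$. If $\Pi(M,P)\ge V$, then (9) gives

$$E\big[(x-\phi_0(\xi))'A(x-\phi_0(\xi))\big]=\|\phi_M-\phi_0\|^2+E[e'Ae]\le2\varepsilon.$$

The triangle inequality completes the proof. $\square$

**Corollary 1** *Suppose in addition that each $o_i$ is a maximum of finitely many polynomials of degree at most two. Then Problem (G) reduces to a semidefinite program whose size is polynomial in the dimensions and in the number of these polynomials. For payoffs of the form (1) and zero outside options, the program is*

$$\begin{aligned}\max_{\phi,\rho}\quad&F(\phi)-\sum_i\rho_i\\ \text{s.t.}\quad&N^i\succeq0,\qquad\begin{pmatrix}2\rho_i-\operatorname{tr}S^i_{11}&(c^i_1)'\\ c^i_1&S^i_{11}\end{pmatrix}\succeq0,\qquad i=1,\dots,m,\end{aligned}$$

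*where superscripts identify the agent.*

**Proof:** By (2), $R_i(\phi)\le\rho_i$ means that $N^i\succeq0$ and that finitely many quadratics in $z$ are non-negative. Their coefficients are affine in $(\phi,\rho_i)$, so each condition is a linear matrix inequality. The concave quadratic objective is represented by a Schur complement. $\square$

**Example 1.** Let $m=T=1$, with scalar $x$ and $\xi$, $u_1=\xi x$, $u_0=-x^2/2$ and $o_1=0$. Problem (C) gives $x=\xi/2$ and $V=1/8$. This is the constant markup rule of [5].

If $\xi$ is known to be normal, the seller can instead offer the quantities $\pm1.2$ at the price $1.44$. She earns $0.72\Pr(|\xi|>1.2)>0.16$. The normal distribution is therefore not least favorable for the first signal. By Theorem 2(a), it is least favorable for all later signals.

## 4 Applications to Auctions and Exchange

In this section, $m\ge2$ agents trade $n$ divisible goods for delivery at date $T$. Agent $i$ obtains a position $q_i\in\mathbb R^n$, and short positions are allowed. His payoff is

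$$\theta_i'q_i-\tfrac12|q_i|^2-p_i,\qquad\theta_i=\mu_i+\sum_{t=1}^T\epsilon_{it}.$$

He privately learns $\epsilon_{it}$ at date $t$. These vectors are independent, with mean zero and covariance $\Sigma_{it}\succ0$. Outside options are zero, and $u_0=0$. Mean-variance investors with private return forecasts and a common positive definite risk penalty take this form after a change of basis. Bars denote averages over agents, and $\beta=(m-1)/m$.

### 4.1 Sequential Multi-Product Auctions

A revenue-maximizing seller must allocate a fixed supply, so that $\sum_iq_i=m\bar q$. Suppose the bidders have common moments $\mu_i=\mu$ and $\Sigma_{it}=\Sigma_t$.

**Proposition 3** *A robustly optimal auction allocates*

$$q_i=\bar q+\sum_tK_t(\epsilon_{it}-\bar\epsilon_t),$$

*where the matrices $K_1\succeq K_2\succeq\dots\succeq K_T\succeq0$ maximize*

$$\mu'\bar q-\frac12|\bar q|^2+\beta\sum_t\operatorname{tr}\Big(\big(K_t-\tfrac12K_t^2\big)\Sigma_t\Big)-\frac\beta2\operatorname{tr}(K_1\Sigma_1)-\frac1{2\beta}\,\bar q'K_1^{-1}\bar q.$$

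*The maximum is the guaranteed revenue per bidder. For singular $K_1$, the expression $\bar q'K_1^{-1}\bar q$ means $\sup_z(2\bar q'z-z'K_1z)$.*

The efficient allocation has $K_t=I$. For symmetric affine rules, the incentive condition $N\succeq0$ says that earlier reports must move the allocation at least as much as later ones, in every direction.

**Example 2.** Let $T=1$, $\Sigma_1=\sigma^2I$ and $\bar q\ne0$. The first-order condition is

$$\beta^2\sigma^2(2K_1-I)=K_1^{-1}\bar q\,\bar q'K_1^{-1}.$$

It holds when $K_1$ has eigenvalue $1/2$ on the orthogonal complement of $\bar q$, and eigenvalue $k$ along $\bar q$, where

$$k^2(2k-1)=\frac{|\bar q|^2}{\beta^2\sigma^2}.$$

By concavity, this is the optimum. The seller halves the efficient response to reports orthogonal to the supply. Along the supply, she responds more than is efficient exactly when $|\bar q|>\beta\sigma$.

**Example 3.** Let $T\ge2$, $\bar q=0$ and $\Sigma_t=\sigma_t^2I$, and put $\sigma^2=\sum_t\sigma_t^2$. Without the ordering constraints, the solution would be $K_1=I/2$ and $K_t=I$ for $t\ge2$. This is the familiar prescription that later information should be used without distortion [14]. Here it is infeasible.

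By rotational symmetry and uniqueness, $K_t=k_tI$. The problem is then to find the weighted least-squares fit of a non-increasing sequence to $(\frac12,1,\dots,1)$, with weights $\sigma_t^2$. This gives

$$k_1=\dots=k_T=1-\frac{\sigma_1^2}{2\sigma^2},\qquad V=\frac{(m-1)n\sigma^2}{2}\Big(1-\frac{\sigma_1^2}{2\sigma^2}\Big)^2.$$

Ignoring the constraints that link the dates would overstate the value by

$$\frac{(m-1)n\,\sigma_1^2(\sigma^2-\sigma_1^2)}{8\sigma^2}.$$

### 4.2 Budget-Balanced Exchange

Suppose instead that the designer maximizes expected surplus and cannot subsidize the agents. The next result holds in the general model.

**Proposition 4** *Assume (A1)–(A3), $m\ge2$ and $u_0=0$. Suppose the program*

$$V_b=\max\Big\{F(\phi):\ F(\phi)\ge\sum_iR_i(\phi)\Big\}$$

*is feasible.*

*(a) Some affine rule, with payments that always sum to zero, is feasible and has expected surplus $V_b$ under every $P\in\mathcal D$.*

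*(b) For each $\varepsilon>0$ there is $P\in\mathcal D$ under which no feasible mechanism with $E\sum_ip_i\ge0$ has expected surplus above $V_b+\varepsilon$.*

Myerson and Satterthwaite [17] showed that private information can rule out efficient trade. Symmetric starting positions [12] and information that arrives after contracting [2, 22] can restore it. In the exchange model, we obtain the exact boundary.

**Proposition 5** *Consider the model of this section with $\sum_iq_i=0$, and with moments that may differ across agents. If*

$$\sum_{i=1}^m|\mu_i-\bar\mu|^2\ \le\ \frac{(m-1)^2}{m}\sum_{i=1}^m\sum_{t=2}^T\operatorname{tr}\Sigma_{it}, \tag{10}$$

*then a single mechanism is efficient, budget balanced and feasible under every $P\in\mathcal D$.*

*If (10) fails, there is $P\in\mathcal D$ under which the expected surplus of all feasible mechanisms without an expected deficit is bounded away from the efficient level.*

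The condition compares the known differences between the traders with the variance of the information still to arrive. The covariances of the initial private signals play no role. With one date, efficiency can be guaranteed exactly when all means coincide.

## 5 Extensions

### 5.1 General Utility Functions

The objective in [19] is a general utility function. With at least two agents, the optimal decision rule does not depend on the designer's degree of risk aversion.

**Proposition 6** *Assume (A1)–(A3), $m\ge2$ and $V>-\infty$. The rule $\phi^*$ can be implemented, feasibly under every $P\in\mathcal D$, so that the designer receives $V$ with certainty. For every concave non-decreasing $v:\mathbb R\to\mathbb R$, this mechanism maximizes the worst-case value of $E[v(u_0+\sum_ip_i)]$.*

The proof passes the designer's risk to the agents, as in [1, 13]. The point here is that this requires only two moments. The modified payments, like those of Proposition 4, need not retain the last property in Proposition 1.

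### 5.2 Non-Negative Decisions

If the decisions are constrained, $V$ remains an upper bound on the robust value. An exact reduction like Corollary 1 should not be expected. Recall that a matrix is *completely positive* if it is a finite sum of matrices $bb'$ with $b\ge0$.

**Proposition 7** *Let $m=T=1$, $u_1=\theta'x$, $u_0=-\frac12|x|^2$ and $o_1=0$, and require $x\ge0$. Suppose $\theta$ has mean zero and covariance $\Sigma\succ0$. The robust value is zero if $\Sigma$ is completely positive, and is positive otherwise.*

Weak membership in the completely positive cone is NP-hard [24], and the interior of this cone consists of positive definite matrices. With sign constraints, it is therefore NP-hard even to decide whether a positive profit can be guaranteed.

## 6 Conclusions

Under (A1)–(A3), mean-covariance information reduces mechanism design with many agents, many goods and many dates to a finite-dimensional concave program. Nonlinear and randomized rules can do better for a particular distribution, but they cannot improve the guarantee. The distributions that show this combine a geometrically stopped linear chain for the first signal with normal signals afterwards. One randomized misreport per agent is enough to certify optimality to any prescribed accuracy.

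We have not treated private signals that are correlated across agents, or participation constraints that must hold along every path of a dynamic mechanism.

## Appendix

**Proof of Proposition 3:** Problem (C) is feasible, since $K_t=I$ has finite rents by the computation below. It is invariant under permutations of the bidders, so its unique solution is symmetric. A symmetric affine rule that clears the market has the stated form for some matrices $K_t$.

With $\epsilon_{it}=\Sigma_t^{1/2}\xi_{it}$, we have

$$c_1=\Sigma_1^{1/2}\bar q,\qquad S_{st}=\beta\,\Sigma_s^{1/2}K_t\Sigma_t^{1/2}.$$

Thus $N$ is symmetric exactly when every $K_t$ is symmetric. In that case, putting $v_t=\sum_{s\le t}\Sigma_s^{1/2}\delta_s$ and $K_{T+1}=0$,

$$\delta'N\delta=\beta\sum_tv_t'(K_t-K_{t+1})v_t.$$

The map $\delta\mapsto(v_1,\dots,v_T)$ is invertible. Hence $N\succeq0$ is equivalent to $K_1\succeq\dots\succeq K_T\succeq0$.

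The vector $\epsilon_{it}-\bar\epsilon_t$ has covariance $\beta\Sigma_t$, and its covariance with $\epsilon_{it}$ is also $\beta\Sigma_t$. The expected surplus per bidder is therefore the sum of the first three terms of the objective. By (2), the rent is

$$\frac\beta2\operatorname{tr}(K_1\Sigma_1)+\frac1{2\beta}\bar q'K_1^{-1}\bar q.$$

Theorem 2 completes the proof. $\square$

The following form of the rebate construction of [1, 13] is used for Propositions 4 and 6.

**Lemma 2** *Let $m\ge2$, and let $f$ be a polynomial of degree at most two in the reports. The amount $f(r)-E[f(\xi)]$ can be paid out to the agents without changing any incentive or participation constraint, under any $P\in\mathcal D$.*

**Proof:** Write

$$f(r)-E[f(\xi)]=\sum_if_i(r_i)+\sum_{i<j}r_i'J_{ij}r_j,$$

where each $f_i$ has degree at most two and $E[f_i(\xi_i)]=0$. Pay $f_i(r_i)$ to agent $i+1$, cyclically. Pay $r_i'J_{ij}r_j$ to agent $i$. If the others are truthful, each rebate has mean zero conditional on its recipient's signals and reports. $\square$

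**Proof of Proposition 4:** Let $\Psi=F-\sum_iR_i$. The set $\{\Psi\ge0\}$ is compact, so $V_b$ is attained at some $\phi$. The payments of Proposition 1 have expected total $\Psi(\phi)\ge0$. Apply Lemma 2 with $f=\sum_ip_i$ to make the total identically $\Psi(\phi)$, and return this constant to the agents as a lump sum. This proves (a).

For (b), consider the convex family $F+\kappa\Psi$, $\kappa>0$, on the set where $\Psi$ is finite. Its pointwise infimum is $F$ where $\Psi\ge0$, and $-\infty$ elsewhere. By Lemma 1, some $\kappa>0$ satisfies $F+\kappa\Psi\le V_b+\varepsilon/2$.

Apply Theorem 2 with $u_0$ replaced by $W/\kappa$. The feasible mechanisms are unchanged, and the objective of (C) becomes $F/\kappa+\Psi$. We obtain $P\in\mathcal D$ under which every feasible mechanism satisfies

$$E\Big[W+\kappa\sum_ip_i\Big]\le V_b+\varepsilon.$$

This implies (b). $\square$

**Proof of Proposition 5:** The rule with no trade has $F=0$ and $R_i=0$, so Proposition 4 applies. The efficient rule $q_i=\theta_i-\bar\theta$ is affine, and is the unique maximizer of $F$. For this rule $S_{st}=\beta\,\Sigma_{is}^{1/2}\Sigma_{it}^{1/2}$, so $N=S\succeq0$. Direct computation gives

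$$F=\frac12\sum_i|\mu_i-\bar\mu|^2+\frac\beta2\sum_{i,t}\operatorname{tr}\Sigma_{it},\qquad R_i=\frac\beta2\operatorname{tr}\Sigma_{i1}+\frac{|\mu_i-\bar\mu|^2}{2\beta}.$$

Since $1/\beta-1=1/(m-1)$, the inequality $F\ge\sum_iR_i$ is exactly (10).

If (10) holds, the efficient rule attains $V_b$, and Proposition 4(a) applies. Otherwise $V_b<\max F$, because $V_b$ is attained at a different rule. Apply Proposition 4(b) with $\varepsilon=(\max F-V_b)/2$. $\square$

**Proof of Proposition 6:** Start from the mechanism of Theorem 2(b), and apply Lemma 2 with

$$f(r)=u_0(\phi^*(r),r)+\sum_ip_i(r).$$

The designer's payoff under truthful reporting becomes the constant $V$, so she guarantees $v(V)$.

Under the distribution of Theorem 2(c), Jensen's inequality bounds the expected utility of every feasible mechanism by $v(V+\varepsilon)$. Let $\varepsilon\downarrow0$ and use the continuity of $v$. $\square$

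**Proof of Proposition 7:** Let $\theta^+$ be the coordinatewise positive part of $\theta$. Let $J$ be the infimum of $E|\theta^+|^2$ over distributions with the given moments.

No feasible mechanism earns more than the efficient surplus $\frac12E|\theta^+|^2$. The tariff $|x|^2$ induces $x=\theta^+/2$ and earns $\frac18E|\theta^+|^2$. The robust value therefore lies between $J/8$ and $J/2$.

Suppose $\Sigma$ is completely positive. Then $\Sigma=E[bb']$ for a finitely supported random vector $b\ge0$. For $0<\varepsilon<1$, let $\chi$ be a Bernoulli variable with mean $\varepsilon$ and let $s$ be a fair random sign, with $b,\chi,s$ independent. The vector

$$\theta=-\frac{\chi b}{\sqrt\varepsilon}+(1+s)\sqrt\varepsilon\,E[b]$$

has mean zero and covariance $\Sigma$. It satisfies $\theta^+\le2\sqrt\varepsilon\,E[b]$. Hence $J=0$.

Suppose $\Sigma$ is not completely positive. The completely positive cone is closed and convex. Separation gives a symmetric $Q$ with $\langle Q,\Sigma\rangle<0$ and $z'Qz\ge0$ for all $z\ge0$. After adding a small multiple of $I$, we may assume that $z'Qz>0$ for every non-zero $z\ge0$, and hence for every non-zero $z\le0$.

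By compactness of the unit sphere and homogeneity, there is $k>0$ such that $z'Qz+k|z^+|^2\ge0$ for all $z$. Taking expectations gives $J\ge-\langle Q,\Sigma\rangle/k>0$. $\square$

## References

[1] C. d'Aspremont and L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics*, 11:25–45, 1979.

[2] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81:2463–2485, 2013.

[3] N. Bachrach and I. Talgam-Cohen. Distributional robustness: From pricing to auctions. arXiv:2205.09008, 2022.

[4] M. Battaglini and R. Lamba. Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics*, 14:1435–1482, 2019.

[5] D. Bergemann, T. Heumann, and S. Morris. The optimality of constant mark-up pricing. arXiv:2301.13827, 2023.

[6] B. Brooks and S. Du. On the structure of informationally robust optimal mechanisms. *Econometrica*, 92:1391–1438, 2024.

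[7] Y. Cai, N. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

[8] V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira. Optimal selling mechanisms under moment conditions. *Journal of Economic Theory*, 177:245–279, 2018.

[9] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 85:453–488, 2017.

[10] P. Courty and H. Li. Sequential screening. *Review of Economic Studies*, 67:697–717, 2000.

[11] Y.-K. Che and W. Zhong. Robustly optimal mechanisms for selling multiple goods. arXiv:2105.02828, 2021.

[12] P. Cramton, R. Gibbons, and P. Klemperer. Dissolving a partnership efficiently. *Econometrica*, 55:615–632, 1987.

[13] P. Eső and G. Futó. Auction design with a risk averse seller. *Economics Letters*, 65:71–74, 1999.

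[14] P. Eső and B. Szentes. Optimal information disclosure in auctions and the handicap auction. *Review of Economic Studies*, 74:705–731, 2007.

[15] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

[16] R. Myerson. Multistage games with communication. *Econometrica*, 54:323–358, 1986.

[17] R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29:265–281, 1983.

[18] A. Pavan, I. Segal, and J. Toikka. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 82:601–653, 2014.

[19] I. Popescu. Robust mean-covariance solutions for stochastic optimization. INSEAD working paper 2004/04/TM. Revised version in *Operations Research*, 55:98–112, 2007.

[20] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16:191–200, 1987.

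[21] J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 66:783–826, 1998.

[22] A. Skrzypacz and J. Toikka. Mechanisms for repeated trade. *American Economic Journal: Microeconomics*, 7(4):252–293, 2015.

[23] B. Taşkesen, D. Iancu, Ç. Koçyiğit, and D. Kuhn. Distributionally robust linear quadratic control. arXiv:2305.17037, 2023.

[24] P. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 57:403–415, 2014.
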